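# A short proof of the Sobolev characterization of infinitely-wide neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitely wide neural networks with one hidden layer on a Euclidean ball, with a power of the rectified linear unit as activation. Bach showed that their kernel is a multivariate spline kernel plus a polynomial, and that their norm is equivalent to a Sobolev norm. We give a short proof of both facts. Its core is one application of Plancherel's formula in the bias variable, which gives both inclusions between the two spaces. The proof shows that the two norms are equal modulo polynomials, and it improves the constants in the equivalence.

## 1 Introduction

A one-hidden-layer network with random input weights and a squared penalty on its output weights becomes a kernel method as its width grows [1, 2]. Bach [3] studied this limit on the ball of radius $R$ in $\mathbb R^d$, for neurons $(w^\top x+b)_+^\alpha$ with $w$ uniform on the sphere and $b$ uniform on $[-R,R]$. He computed the kernel [3, Prop. 3], extending the case $\alpha=0$ of [4]. He then showed that its function space is the Sobolev space of order
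$$s=\alpha+\frac{d+1}{2},$$
with a two-sided bound between the norms [3, Prop. 4].

We know of three routes to this Sobolev space:

- **Splines.** The proof in [3] relies on the distributional Fourier transform of $\|x\|^{2\alpha+1}$, on Duchon's variational theory [5], and on representing functions as potentials of measures.
- **Spherical harmonics.** Liu, Mao and Xu [6] treat weights that are uniform on the sphere of $\mathbb R^{d+1}$, through the Legendre expansion of the activation, as in [7]. The constants are not specified.
- **Radon transform.** The most elementary proof we know is that of He and Tian [8, Section 2]; see also [9, 10]. For one inclusion, they construct output weights by filtered back-projection, and prove an isometry, a weighted integrability bound and a reconstruction formula. For the other, they prove a localized smoothing estimate for the dual Radon transform. The constants are not specified, and the biases range strictly beyond the radius of the domain.

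This paper contributes the following:

- We prove the norm equivalence of [3] from Fourier inversion, Plancherel's formula and the Riesz representation theorem. A single computation (Prop. 3) serves both inclusions. No spline theory, spherical harmonics, Radon inversion or smoothing estimate is needed.
- The proof gives an exact identity modulo polynomials (Prop. 5), and smaller constants than in [3] (Prop. 6).
- We derive the closed form of the kernel in a few lines (Prop. 1). The norm equivalence does not depend on it.

The ingredients are classical. Testing functions against finite combinations of point evaluations that annihilate polynomials is the method of Matheron [11] and of Madych and Nelson [12]; see [13] for a survey. Eq. (4) below is the Radon–Plancherel computation used in [8, 9], applied to these combinations instead of to functions. Eq. (5) is an elementary uncertainty inequality of the type in [14]. The simplification comes from combining them: the second inequality lets us discard low frequencies, and Sobolev extensions then come directly from the Riesz theorem.

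## 2 The kernel on the ball

Fix integers $d\geqslant1$ and $\alpha\geqslant0$, and a radius $R>0$. Let $B$ be the closed Euclidean ball of center $0$ and radius $R$, and let $\mathcal P$ be the space of real polynomials of degree at most $\alpha$. The pair $(w,b)$ is uniform on $\mathbb S^{d-1}\times[-R,R]$, and we write $\|\eta\|_{\mathbb E}^2=\mathbb E[\eta(w,b)^2]$. With the convention $u_+^0=1_{u>0}$, set
$$\varphi_x(w,b)=(w^\top x+b)_+^\alpha,\qquad k(x,y)=\mathbb E[\varphi_x\varphi_y].$$
As for any kernel given by a feature map (see, e.g., [7, Appendix A]), the reproducing kernel Hilbert space $\mathcal H$ of $k$ on $B$ has norm
$$\Omega(f)=\min\big\{\|\eta\|_{\mathbb E}\ :\ f(x)=\mathbb E[\eta\varphi_x]\ \text{ for all }x\in B\big\}.\tag{1}$$
We set $\Omega(f)=+\infty$ when there is no such $\eta$, that is, when $f\notin\mathcal H$.

Both results of this section come from the invariance of the law of $(w,b)$ under $(w,b)\mapsto(-w,-b)$.

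### 2.1 Closed-form formula

**Proposition 1 (Closed form of the kernel).** *For $x,y\in B$,*
$$k(x,y)=\frac12\,\mathbb E\big[(w^\top x+b)^\alpha(w^\top y+b)^\alpha\big]+\frac cR\|x-y\|^{2\alpha+1},\qquad c=\frac{(-1)^{\alpha+1}\,\alpha!^3\,\Gamma(d/2)}{4\sqrt\pi\,(2\alpha+1)!\,\Gamma(s)}.$$
*The first term is a positive-definite kernel and a polynomial of degree $\alpha$ in $(\|x\|^2,\|y\|^2,x^\top y)$.*

**Proof.** Let $u=w^\top x+b$ and $v=w^\top y+b$. By symmetry,
$$2k(x,y)=\mathbb E[(uv)^\alpha1_{uv>0}]=\mathbb E[(uv)^\alpha]-\mathbb E[(uv)^\alpha1_{uv<0}].$$
Given $w$, we have $uv<0$ exactly when $b$ lies between $-w^\top x$ and $-w^\top y$. This interval is contained in $[-R,R]$ and has length $L=|w^\top(x-y)|$. Hence
$$\mathbb E[(uv)^\alpha1_{uv<0}\mid w]=\frac{(-1)^\alpha}{2R}\int_0^Lt^\alpha(L-t)^\alpha dt=\frac{(-1)^\alpha}{2R}\frac{\alpha!^2}{(2\alpha+1)!}L^{2\alpha+1}.$$
The formula follows from rotation invariance and the Beta moment $\mathbb E|w_1|^{2\alpha+1}=\alpha!\,\Gamma(d/2)/(\sqrt\pi\,\Gamma(s))$.

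The first term is an inner product of features, so it is positive-definite. It is a linear combination of the moments $\mathbb E[(w^\top x)^i(w^\top y)^j]$ with $i,j\leqslant\alpha$. Up to a binomial factor, such a moment is the coefficient of $t^j$ in
$$\mathbb E[(w^\top(x+ty))^{i+j}]=\mathbb E[w_1^{i+j}]\,\|x+ty\|^{i+j}.$$
It is therefore zero for odd $i+j$, and otherwise has degree $(i+j)/2$ in $(\|x\|^2,\|y\|^2,x^\top y)$. Degree $\alpha$ is reached only for $i=j=\alpha$. ∎

### 2.2 Polynomials

The next argument is a form of the one in [3, Appendix B.4].

**Proposition 2 (Polynomials are networks).** *We have $\mathcal P\subset\mathcal H$.*

**Proof.** Let $\eta$ be a homogeneous polynomial of degree $\alpha$ in $(w,b)\in\mathbb R^{d+1}$. By symmetry,
$$\mathbb E[\eta\varphi_x]=\tfrac12\,\mathbb E[\eta(w,b)(w^\top x+b)^\alpha].$$
As a function of $x$, this belongs to $\mathcal P$. Its coefficients are non-zero multiples of the inner products of $\eta$ with the monomials of degree $\alpha$ in $(w,b)$. If they all vanish, then $\mathbb E[\eta^2]=0$. By continuity and homogeneity, $\eta$ then vanishes on an open cone, so $\eta=0$. We thus have an injective linear map between two spaces of dimension $\binom{d+\alpha}{\alpha}$, and it is onto $\mathcal P$. ∎

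## 3 Link with Fourier features

### 3.1 The Sobolev seminorm

Write $\hat g(\omega)=\int g(x)e^{-i\omega^\top x}dx$. Let $H^s$ be the space of functions $g\in L_2(\mathbb R^d)$ for which
$$|g|_s^2=\frac{R}{\beta(2\pi)^d}\int_{\mathbb R^d}\|\omega\|^{2s}|\hat g(\omega)|^2d\omega,\qquad\beta=\frac{\alpha!^2(2\pi)^{d-1}}{|\mathbb S^{d-1}|},\tag{2}$$
is finite, where $|\mathbb S^{d-1}|=2\pi^{d/2}/\Gamma(d/2)$. Since $2s>d$, such a $g$ has an integrable Fourier transform, and we use its continuous representative.

Consider the measure
$$d\mu(\omega)=\frac{\beta}{R(2\pi)^d}\frac{d\omega}{\|\omega\|^{2s}}=\frac{\alpha!^2}{2\pi R\,|\mathbb S^{d-1}|}\frac{d\omega}{\|\omega\|^{2s}},$$
which is finite outside any neighborhood of the origin. For $g\in H^s$, put $u(\omega)=(R/\beta)\|\omega\|^{2s}\hat g(\omega)$. Fourier inversion and Eq. (2) then read
$$g(x)=\int u(\omega)e^{i\omega^\top x}d\mu(\omega),\qquad|g|_s=\|u\|_{L_2(\mu)}.\tag{3}$$
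Conversely, any $u\in L_2(\mu)$ that vanishes near the origin defines a complex-valued $g\in H^s$ through Eq. (3), because $\|\omega\|^{2s}$ is bounded below on the support of $\hat g$.

Eqs. (1) and (3) have the same form, with features $\varphi_x$ and $e^{i\omega^\top x}$ respectively. We now compare these features.

### 3.2 Comparing the two feature maps

Let $\Lambda$ be the space of linear forms $\lambda(f)=\sum_{j=1}^n\lambda_jf(x_j)$, with $n$ finite, $\lambda_j\in\mathbb R$ and $x_j\in B$, that vanish on $\mathcal P$. For $\lambda\in\Lambda$, set
$$h_\lambda(w,b)=\sum_j\lambda_j(w^\top x_j+b)_+^\alpha,\qquad e_\lambda(\omega)=\sum_j\lambda_je^{i\omega^\top x_j}.$$

**Proposition 3 (Plancherel's formula in the bias).** *For all $\lambda\in\Lambda$ and $\delta>0$,*
$$\int_{\mathbb R^d}|e_\lambda|^2d\mu=\|h_\lambda\|_{\mathbb E}^2,\tag{4}$$
$$\int_{\|\omega\|\leqslant\delta}|e_\lambda|^2d\mu\leqslant R\delta\,\|h_\lambda\|_{\mathbb E}^2.\tag{5}$$

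**Proof.** Fix $w$ and view $h_\lambda(w,b)$ as a function of $b\in\mathbb R$. For $b<-R$, every term is zero. For $b>R$, the sum is $\lambda$ applied to the polynomial $x\mapsto(w^\top x+b)^\alpha$, so it is zero as well. Thus $h_\lambda(w,\cdot)$ is supported in $[-R,R]$.

Its derivative of order $\alpha+1$ is the sum of the point masses $\alpha!\,\lambda_j$ at the points $-w^\top x_j$. Its Fourier transform in $b$ therefore satisfies
$$(it)^{\alpha+1}\hat h_\lambda(w,t)=\alpha!\,e_\lambda(tw).$$
Since $2s-(d-1)=2\alpha+2$, polar coordinates $\omega=tw$ give, for $\delta\in(0,+\infty]$,
$$\int_{\|\omega\|\leqslant\delta}|e_\lambda|^2d\mu=\frac{\alpha!^2}{4\pi R}\,\mathbb E_w\int_{-\delta}^{\delta}\frac{|e_\lambda(tw)|^2}{t^{2\alpha+2}}dt=\frac1{4\pi R}\,\mathbb E_w\int_{-\delta}^\delta|\hat h_\lambda(w,t)|^2dt.$$
For $\delta=+\infty$, Plancherel's formula turns the right-hand side into $\frac1{2R}\mathbb E_w\int_{-R}^Rh_\lambda^2\,db=\|h_\lambda\|_{\mathbb E}^2$, which is Eq. (4).

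For finite $\delta$, the Cauchy–Schwarz inequality gives $|\hat h_\lambda(w,t)|^2\leqslant2R\int_{-R}^Rh_\lambda^2\,db$. The right-hand side is then at most $\frac2\pi R\delta\|h_\lambda\|_{\mathbb E}^2$, which gives Eq. (5). ∎

### 3.3 From linear forms to functions

We return to functions through the following standard consequence of the Riesz theorem (compare [12, 13]).

**Proposition 4 (Duality).** *Let $(\psi_x)_{x\in B}$ be vectors in a real Hilbert space $V$, and let $C\geqslant0$. Suppose that $f:B\to\mathbb R$ satisfies $|\lambda(f)|\leqslant C\|\sum_j\lambda_j\psi_{x_j}\|$ for all $\lambda\in\Lambda$. Then there are $v\in V$ with $\|v\|\leqslant C$ and $P\in\mathcal P$ such that $f(x)=\langle v,\psi_x\rangle+P(x)$ on $B$.*

**Proof.** By assumption, $\sum_j\lambda_j\psi_{x_j}\mapsto\lambda(f)$ is a well-defined linear form of norm at most $C$ on a subspace of $V$. It is thus the inner product with some $v$ of norm at most $C$. The function $P(x)=f(x)-\langle v,\psi_x\rangle$ is then annihilated by $\Lambda$.

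Choose points $z_1,\dots,z_m\in B$ whose evaluations form a basis of the dual of $\mathcal P$, and let $\ell_1,\dots,\ell_m\in\mathcal P$ be the dual basis. For each $x\in B$, the form $g\mapsto g(x)-\sum_j\ell_j(x)g(z_j)$ belongs to $\Lambda$. Hence $P=\sum_jP(z_j)\ell_j\in\mathcal P$. ∎

## 4 Equivalence with the Sobolev norm

For $f:B\to\mathbb R$, define
$$S(f)=\inf\big\{|g|_s\ :\ g\in H^s\text{ real-valued},\ g=f\text{ on }B\big\}\in[0,+\infty].$$

### 4.1 An identity modulo polynomials

**Proposition 5 (Norm modulo polynomials).** *For every $f:B\to\mathbb R$,*
$$\inf_{P\in\mathcal P}\Omega(f-P)=S(f).$$

**Proof.** *From Sobolev functions to networks.* Let $g\in H^s$ extend $f$. By Eqs. (3) and (4), for all $\lambda\in\Lambda$,
$$|\lambda(f)|=\Big|\int u\,e_\lambda\,d\mu\Big|\leqslant|g|_s\,\|h_\lambda\|_{\mathbb E}.$$
Prop. 4 with $\psi_x=\varphi_x$ gives $P\in\mathcal P$ such that $\Omega(f-P)\leqslant|g|_s$.

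*From networks to Sobolev functions.* Suppose that $f(x)=\mathbb E[\eta\varphi_x]+P(x)$ on $B$, with $P\in\mathcal P$. Let $0<\delta<1/R$ and $C_\delta=(1-R\delta)^{-1/2}\|\eta\|_{\mathbb E}$. Subtracting Eq. (5) from Eq. (4), we get, for all $\lambda\in\Lambda$,
$$|\lambda(f)|=|\mathbb E[\eta h_\lambda]|\leqslant\|\eta\|_{\mathbb E}\|h_\lambda\|_{\mathbb E}\leqslant C_\delta\Big(\int_{\|\omega\|>\delta}|e_\lambda|^2d\mu\Big)^{1/2}.$$
Apply Prop. 4 with $\psi_x(\omega)=e^{i\omega^\top x}1_{\|\omega\|>\delta}$, in the complex space $L_2(\mu)$ with the real inner product $\langle v,v'\rangle=\operatorname{Re}\int\bar vv'\,d\mu$. Let $v$ be the resulting vector, and let $g$ be the real part of the function in Eq. (3) with $u=\bar v\,1_{\|\omega\|>\delta}$. Complex conjugation preserves $|\cdot|_s$, so
$$g\in H^s,\qquad|g|_s\leqslant C_\delta,\qquad f=g+Q\ \text{ on }B\ \text{ for some }Q\in\mathcal P.$$

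It remains to extend $Q$ at arbitrarily small cost. Let $q$ be a monomial of degree $j\leqslant\alpha$, and let $\tilde q$ be smooth, compactly supported and equal to $q$ on $B$. For $0<\varepsilon\leqslant1$, the function $\varepsilon^{-j}\tilde q(\varepsilon x)$ also equals $q$ on $B$. Its seminorm is
$$\varepsilon^{s-d/2-j}|\tilde q|_s=\varepsilon^{\alpha-j+1/2}|\tilde q|_s,$$
which tends to zero with $\varepsilon$. By the triangle inequality, $S(f)\leqslant C_\delta$. Letting $\delta\to0$ gives $S(f)\leqslant\|\eta\|_{\mathbb E}$. ∎

### 4.2 The full norm

**Comparison constants.** As in [3], let $\underline c$ and $\overline c$ be any positive constants such that
$$\Omega(P)\leqslant\underline c\,R^{-\alpha}\|P\|_{L_2(B)}\quad(P\in\mathcal P),\qquad\|f\|_{L_2(B)}\leqslant\overline c\,R^\alpha\,\Omega(f)\quad(f\in\mathcal H).\tag{6}$$
The first exists by Prop. 2, since $\mathcal P$ has finite dimension. For the second, $f(x)^2\leqslant k(x,x)\Omega(f)^2\leqslant\frac12(2R)^{2\alpha}\Omega(f)^2$, so $\overline c^{\,2}=2^{2\alpha-1}\operatorname{vol}(B)$ is admissible.

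Set
$$\gamma=\underline c\,\overline c,\qquad N(f)=\underline c\,R^{-\alpha}\|f\|_{L_2(B)},\qquad\Omega_{\rm eq}(f)^2=S(f)^2+N(f)^2.$$
Eq. (6) says that $\Omega\leqslant N$ on $\mathcal P$ and $N\leqslant\gamma\,\Omega$ on $\mathcal H$. In particular, $\gamma\geqslant1$.

The norm $\Omega_{\rm eq}$ is the Sobolev norm of [3, Section 5.2], with one misprint corrected: the factor $R$ in Eq. (2) is printed there as $1/R$. Appendix A shows that the correction is necessary, and that minimizing over the larger homogeneous Sobolev space gives the same value of $S(f)$.

**Proposition 6 (Norm equivalence).** *The space $\mathcal H$ is the set of restrictions to $B$ of real-valued functions in $H^s$, and for $f\in\mathcal H$,*
$$\frac{1}{\sqrt{1+\gamma^2}}\,\Omega_{\rm eq}(f)\leqslant\Omega(f)\leqslant\sqrt{2+\gamma^2}\;\Omega_{\rm eq}(f).$$
*Outside $\mathcal H$, both norms are infinite. Since $\gamma\geqslant1$, this implies the bounds of* [3, Prop. 4]*:*
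$$\frac{1}{\sqrt2\,\underline c\,\overline c}\,\Omega_{\rm eq}(f)\leqslant\Omega(f)\leqslant2\sqrt2\,\underline c\,\overline c\;\Omega_{\rm eq}(f).$$

**Proof.** By Props. 2 and 5, $S(f)$ is finite exactly when $f\in\mathcal H$, and it is then the distance from $f$ to $\mathcal P$ in $\mathcal H$. In particular $S(f)\leqslant\Omega(f)$. Together with $N(f)\leqslant\gamma\,\Omega(f)$, this gives the lower bound.

For the upper bound, let $P$ be the orthogonal projection of $f$ onto $\mathcal P$ in $\mathcal H$, so that $\Omega(f-P)=S(f)$. Then
$$\Omega(P)\leqslant N(P)\leqslant N(f)+N(f-P)\leqslant N(f)+\gamma S(f)\leqslant\sqrt{1+\gamma^2}\;\Omega_{\rm eq}(f).$$
Hence $\Omega(f)^2=S(f)^2+\Omega(P)^2\leqslant(2+\gamma^2)\,\Omega_{\rm eq}(f)^2$. ∎

**Special case $\alpha=0$.** Here $\mathbb E[\varphi_x]=k(x,x)=1/2$, so we may take $\underline c^{\,2}=4/\operatorname{vol}(B)$ and $\overline c^{\,2}=\operatorname{vol}(B)/2$. Then $\gamma^2=2$, and $\Omega_{\rm eq}/\sqrt3\leqslant\Omega\leqslant2\,\Omega_{\rm eq}$ in every dimension.

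For $d=1$, we have $S(f)^2=2R\int_{-R}^Rf'(x)^2dx$. Prop. 5 then agrees with the formula $\Omega(f)^2=2R\int_{-R}^Rf'(x)^2dx+[f(-R)+f(R)]^2$ of [3, Section 3.2].

## 5 Conclusion

A combination of neural network features that annihilates polynomials is compactly supported in the bias. Plancherel's formula therefore equates its norm with that of the same combination of Fourier features, and low frequencies carry only a small share of this norm. These two facts identify the network norm with the Sobolev seminorm modulo polynomials. As in [3], the finite-dimensional constant $\underline c$ is not estimated for general $\alpha$, and its growth in $d$ and $\alpha$ is a natural next question.

## A On the definition of the Sobolev norm

This appendix only matches our statement with that of [3]. It is not used in the proofs above.

### A.1 Normalization

The constant in front of the Fourier integral in [3] involves
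$$b_d^{(\alpha)}=|c|\,2^{d+1+2\alpha}\pi^{d/2-1}\Gamma(\alpha+\tfrac32)\Gamma(s).$$
Using $\Gamma(\alpha+\frac32)=\sqrt\pi\,(2\alpha+1)!/(2^{2\alpha+1}\alpha!)$, we find $b_d^{(\alpha)}=\alpha!^2\,2^{d-2}\pi^{d/2-1}\Gamma(d/2)=\beta$. The squared norm as printed in [3] is thus $R^{-2}S(f)^2+N(f)^2$, which equals $\Omega_{\rm eq}(f)^2$ when $R=1$.

With the printed factor, the bounds cannot hold for all $R$ and all admissible constants. To see this, take $f\in\mathcal H\setminus\mathcal P$ on the unit ball, so that $S(f)>0$, and constants $\underline c,\overline c$ satisfying Eq. (6) there. On the ball of radius $R$, consider the function $R^\alpha f(x/R)$ and the admissible constants $R^{-d/2}\underline c$ and $R^{d/2}\overline c$. The quantities $\Omega$, $S$, $N$ and $\gamma$ do not depend on $R$. The printed norm, however, tends to infinity as $R\to0$, which contradicts the lower bound.

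The printed and corrected norms differ by a factor of at most $\max\{R,1/R\}$. Prop. 6 therefore also gives the inequalities exactly as printed, once $\overline c$ is multiplied by this factor.

### A.2 The class of extensions

The class of extensions $g$ is left implicit in [3]. Spline theory uses the homogeneous Sobolev space with null space $\mathcal P$. It consists of the real-valued functions
$$g(x)=P(x)+\int u\,\psi_x\,d\mu,\qquad\psi_x(\omega)=e^{i\omega^\top x}-1_{\|\omega\|\leqslant1}\sum_{j=0}^\alpha\frac{(i\omega^\top x)^j}{j!},$$
with $P\in\mathcal P$ and $u\in L_2(\mu)$, and its seminorm is $|g|_s=\|u\|_{L_2(\mu)}$. Here $\psi_x\in L_2(\mu)$, because $|\psi_x(\omega)|^2\|\omega\|^{-2s}=O(\|\omega\|^{1-d})$ near the origin. This space contains every real-valued $g$ with an integrable Fourier transform and finite seminorm, and in particular those in $H^s$.

Minimizing over this larger space gives the same value $S(f)$, and the minimum is attained when it is finite. Indeed, $\sum_j\lambda_j\psi_{x_j}=e_\lambda$ for all $\lambda\in\Lambda$. The first step of the proof of Prop. 5 therefore applies unchanged, and every extension satisfies $|g|_s\geqslant\inf_P\Omega(f-P)=S(f)$.

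Conversely, Prop. 5 and Eq. (4) give $|\lambda(f)|\leqslant S(f)\|e_\lambda\|_{L_2(\mu)}$ for all $\lambda\in\Lambda$. Prop. 4 with these features then gives $v$ with $\|v\|_{L_2(\mu)}\leqslant S(f)$, and $u(\omega)=\frac12\big(\bar v(\omega)+v(-\omega)\big)$ defines an extension with $|g|_s\leqslant S(f)$.
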